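# A Short Proof that Direct Effects Are Identified on an Expanded Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robins and Richardson (2010) showed that the pure direct effect is the effect of an intervention on components of treatment in an expanded graph. They also showed that four different causal models identify this effect, although no subject has received the components separately. We give a short proof of their theorem in its general form, for every graph, every compatible ordering and all four models. Earlier proofs appeal to the g-formula without positivity or to a theorem on the mutual independence of counterfactuals. Ours starts from the definition of the weakest counterfactual model and uses one telescoping identity twice. The same calculation determines exactly when conditioning on events of probability zero can be avoided.

## 1 Introduction

A trial of smoking cessation compares people who take in every ingredient of a cigarette with people who take in none. An investigator may nevertheless wish to use it to predict the effect of a cigarette from which only the nicotine has been removed. Nobody in the trial smoked such a cigarette, so the prediction has to come from a causal model. It is then useful to be able to follow the whole argument that leads from the model to the prediction.

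Robins and Richardson (2010), hereafter R&R, represent the ingredients as deterministic copies of treatment on an expanded graph. Their main result (§5.1, and in general form §6.2) is that interventions on these copies are identified from data on the original variables. It holds under four models:

- the agnostic model of Spirtes et al. (1993);
- R&R's Minimal Counterfactual Model (MCM);
- the Finest Fully Randomized Causally Interpretable Structured Tree Graph (FFRCISTG) model of Robins (1986);
- the non-parametric structural equation model with independent errors (NPSEM) of Pearl (2000).

The pure direct effect (PDE) of Robins and Greenland (1992) is a special case. Under an NPSEM the identifying formula is due to Pearl (2001) and Avin et al. (2005); see also Shpitser and Tchetgen Tchetgen (2016).

R&R give two arguments. The first uses the Markov factorization and the g-formula without positivity (their Lemmas 4 and 6), for whose proofs they refer to Robins (1986). The second is written out for three binary variables. It combines Pearl's mediation formula with their Theorem 1, which establishes mutual independence of counterfactuals by an induction over a doubly indexed family of conditional independence statements.

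The shortest later argument known to us is that of Robins et al. (2022, §3). They observe that determinism turns each conditioning event in the g-formula into an event in the original variables. They quote the g-formula from Shpitser et al. (2022, Proposition 3), where it is derived within the theory of single world intervention graphs (Richardson and Robins, 2013). That work takes mutual independence as the definition of the FFRCISTG model. It therefore needs R&R's Theorem 1 to reach the original definition, and its hypothesis is stronger than the MCM.

Our simplification comes from using the assumption defining the MCM as an equality between probabilities. These equalities can be chained, and the chain shows that conditioning on the whole past leaves the law of future counterfactuals unchanged. This one fact both factors the intervention distribution and identifies its factors. We never need a factorization of the observed law, a graphical separation criterion, or a conditional distribution under the intervention.

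The individual ideas have precedents. Removing past variables from a conditioning event is also the idea behind R&R's Theorems 1 and 2. Identity (1) below is a standard consequence of recursive substitution. Our use of determinism, and the mild generalization allowing a variable several components as parents, follow Robins et al. (2022). What we add is a route between these steps that dispenses with the intermediate theorems.

Section 2 recalls the models. Section 3 states and proves the theorem. Section 4 examines conditioning on events of probability zero, and Section 5 concludes. The Appendix recovers R&R's Theorems 1 and 2(a). The proof in Section 3 uses nothing that comes after it.

## 2 The Causal Models

Consider a directed acyclic graph (DAG) with nodes $W=(W_1,\dots,W_M)$, listed in any fixed order in which parents precede children. We keep R&R's standing assumption that all variables are discrete. Write $PA_m$ for the parents of $W_m$, $f$ for the factual density, and $f^{int}_r$ for the density when a set of variables $R$ is set to $r$. A density is *positive* if its support is the product of its marginal supports.

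### 2.1 Counterfactuals

The three counterfactual models posit one-step-ahead counterfactuals $W_m(pa_m)$. The factual variables $W_m$ and the counterfactuals $W_m(r)$ are obtained from these by recursive substitution.

Given a configuration $w$ of all the variables, read each $pa_m$ from $w$ and put
$$U_m=W_m(pa_m),\qquad E_m=\{U_m=w_m\},\qquad H_m=\{W_1=w_1,\dots,W_m=w_m\}.$$
We call $H_m$ a *history*. Suppose $R$ is set to its value $r$ in $w$, and let $J$ index the remaining variables. For $j\in J$, the recursion gives $W_j(r)=U_j$ as long as all earlier variables agree with $w$. Hence
$$\{W_j(r)=w_j\text{ for all }j\in J\}=\bigcap_{j\in J}E_j. \tag{1}$$
For the same reason $H_m=E_1\cap\dots\cap E_m$.

### 2.2 The MCM and its submodels

Let $P_m$ be the conditional distribution of $(U_{m+1},\dots,U_M)$ given $H_m$, with $P_0=P$. The MCM assumes that for every $w$, every $m$, and every event $B$ determined by $(U_{m+1},\dots,U_M)$,
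$$P_m(B)=P_{m-1}(B), \tag{2}$$
$$P_{m-1}(E_m\cap B)=P_{m-1}(E_m)\,P_{m-1}(B). \tag{3}$$
These are R&R's Eqs. (4) and (5), which they present as two forms of one assumption. The two forms are equivalent when $P(H_m)>0$.

R&R also impose the assumption on histories of probability zero. As in their Example 4, this means that the conditional distributions can be chosen so that both equations hold. The Appendix confirms that this reading gives exactly the model described by their unconditional characterization, their Eq. (7).

The FFRCISTG model requires the same two equations with $E_m$ replaced by $\{U_m=u\}$ and $H_m$ by $H_{m-1}\cap\{W_m=u\}$, for every value $u$. It is thus a submodel of the MCM.

Under an NPSEM the $U_m$ are functions of separate, mutually independent errors. Since $H_m$ is determined by $U_1,\dots,U_m$, we may take $P_m(B)=P(B)$ throughout, and (2) and (3) hold. So the NPSEM is also a submodel of the MCM.

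### 2.3 The agnostic model

The agnostic model has no counterfactuals. It assumes that $f$ factors according to the graph and that $f^{int}_r(w_J)=\prod_{j\in J}f(w_j\mid pa_j)$ whenever this density is a well-defined function of $f$.

## 3 Interventions on Components of Treatment

### 3.1 The smoking example

Let $X$ denote smoking, $Z$ hypertension and $Y$ myocardial infarction, with graph $X\to Z\to Y$ and $X\to Y$. R&R introduce the nicotine $N$ and the other ingredients $O$, with $N=O=X$ in the data, and pass to the graph
$$X\to N\to Z\to Y,\qquad X\to O\to Y. \tag{4}$$
The nicotine-free cigarette is the intervention $(n=0,o=1)$. Although this combination never occurs, $Z$ responds only to $n=0$ and $Y$ only to $o=1$ and $z$. Each of these inputs does occur, so it is enough to separate the two responses and identify them one at a time.

### 3.2 The general case

Let $G$ be any DAG with nodes $V$, one of which is the treatment $X$. An *expansion* $G'$ adds components $A_1,\dots,A_K$. Each has $X$ as its only parent and equals $X$ with probability one. Every arrow $X\to V_j$ of $G$ is replaced by arrows into $V_j$ from one or more components.

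We apply the notation of Section 2 to $G'$, indexing the original variables as $V_j=W_j$, $j\in J$. Parents in $G$ are written $PA^G_j$.

Let $a$ assign to each component a value in the support of $X$. We require that, for each child $V_j$ of $X$ in $G$, the components that are parents of $V_j$ receive a common value $x_j$. This is automatic in R&R's §6.2, where each child has exactly one such parent.

**Theorem 1** (R&R). *Suppose $f(v)$ is positive and any one of the four causal models holds for $G'$. Then for every $v$ with $f(v)>0$,*
$$f^{int}_a(v)=\prod_{j\in J:\,X\notin PA^G_j} f(v_j\mid pa^G_j)\ \prod_{j\in J:\,X\in PA^G_j} f(v_j\mid pa^G_j\setminus x,\ X=x_j). \tag{5}$$

In words, each child of $X$ follows its observed conditional law at the level of treatment that it is assigned. By positivity every factor is defined. Summing out the variables from last to first shows that the right side has total mass one on the support of $f$, so (5) determines the entire intervention distribution. The value $x$ occurs only in the factor for $X$ itself. Summing over $x$ deletes that factor and gives R&R's formula for $f^{int}_a(v\setminus x)$.

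**Proof.** Take $w=(v,a)$. Since every component equals $X$ with probability one, the event $\{PA_j=pa_j\}$ in $G'$ agrees, up to a null set, with the conditioning event in the $j$-th factor of (5). It therefore has positive probability, and (5) says that
$$f^{int}_a(v)=\prod_{j\in J}f(w_j\mid pa_j). \tag{6}$$
Under the agnostic model this holds by definition. For the other three models it suffices to treat the MCM.

If $B$ is determined by $(U_j,\dots,U_M)$, then (2) applies to $B$ at every index below $j$, so
$$P_{j-1}(B)=P_{j-2}(B)=\dots=P_0(B)=P(B). \tag{7}$$

*Factoring the distribution.* For $j\in J$, let $B_j$ be the intersection of the $E_k$ with $k\in J$ and $k>j$. By (7), (3) and (7) again,
$$P(E_j\cap B_j)=P_{j-1}(E_j\cap B_j)=P_{j-1}(E_j)\,P_{j-1}(B_j)=P(E_j)\,P(B_j). \tag{8}$$
Applying this to each $j\in J$ in turn, we obtain from (1) that $f^{int}_a(v)=\prod_{j\in J}P(E_j)$.

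*Identifying the factors.* The event $\{PA_j=pa_j\}$ is a disjoint union of histories of length $j-1$, and on each of them $W_j=U_j$. Let $H$ be one of positive probability. Applying (7) to a configuration extending $H$ gives $P(W_j=w_j\mid H)=P(E_j\mid H)=P(E_j)$. Averaging over $H$,
$$f(w_j\mid pa_j)=P(E_j). \tag{9}$$
This proves (6). $\square$

### 3.3 The pure direct effect

Recall that $\mathrm{PDE}=E[Y(x=1,Z(x=0))]-E[Y(x=0)]$. We assume that the means below exist.

**Corollary 2** (R&R). *Suppose $X$ has support $\{0,1\}$ and $f(x,z,y)$ is positive. Under any of the four models for graph (4),*
$$E^{int}_{n=0,o=1}[Y]-E^{int}_{n=0,o=0}[Y]=\sum_z\big\{E[Y\mid X=1,z]-E[Y\mid X=0,z]\big\}\,f(z\mid X=0).$$
*Under the three counterfactual models this contrast equals the PDE.*

**Proof.** The display follows from (5). The derivation of (9) applies to any node of $G'$ whose parent values have positive probability. In particular $P(N(x)=x)=P(N=x\mid X=x)=1$, and likewise for $O$. Recursive substitution now gives $Z(x)=Z(n=x)$ and $Y(x,z)=Y(o=x,z)$ with probability one. Hence, with probability one, $Y(x=1,Z(x=0))=Y(n=0,o=1)$ and $Y(x=0)=Y(n=0,o=0)$. $\square$

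The same argument gives $A_k(x)=x$ with probability one on any expansion. Thus (5) is also the law of the nested counterfactual on $G$ in which each child $V_j$ of $X$ receives the treatment value $x_j$. This covers the path-specific effects associated with R&R's Figures 4 and 6(a), (b) and (d).

## 4 Histories of Probability Zero

The histories used in (8) may have probability zero. Call a model *restricted* if it imposes only the independence (3), or its FFRCISTG analogue, and only when $P(H_{m-1})>0$. For graph (4), R&R note in §5.1 that the restricted FFRCISTG model suffices under the ordering $(X,N,Z,O,Y)$, but that their argument breaks down under $(X,N,O,Z,Y)$. The proof above leads to the general rule.

Say that a component is *pending at* $V_j$ if it precedes $V_j$ and has a child that is $V_j$ or comes after $V_j$.

**Theorem 3.** *Fix $G'$, its ordering and $a$ as in Section 3.2.*

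(a) *If at each original variable all pending components are assigned the same value, then Theorem 1 holds under the restricted MCM.*

(b) *Otherwise there are two distributions in the restricted FFRCISTG model, with all variables other than $X$ and its components binary, that have the same positive $f(v)$ and different $f^{int}_a(v)$.*

**Proof of (a).** If $P(H_{j-1})>0$, then (3) implies (2) at every index below $j$, so (7) holds. This is all that (9) uses. It also gives (8) when no component precedes $V_j$.

If some component precedes $V_j$, then so does $X$. Change $w$ by giving $X$, and every component preceding $V_j$, the value assigned to the pending components. If none is pending, use any value in the support of $X$. No variable whose value has changed is a parent of a $V_k$ with $k\ge j$, so $E_j$ and $B_j$ are unchanged. The new history of length $j-1$ has positive probability, by positivity and determinism. Hence (8) holds, and the rest of the proof is as before. $\square$

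**Proof of (b).** There are components $A$ and $A'$, assigned values $\alpha\ne\alpha'$, with children $C$ and $C'$ that come after both components. The requirement on $a$ gives $C\neq C'$.

For the first distribution, set $A_k(x)=x$ for every $k$ and let the original variables ignore their parents. Make them independent, with $X$ having full support and each of the others a fair coin. For the second, add one more independent fair coin $\xi$. Let $C$ use $\xi$ in place of its own coin when $A=\alpha$, and let $C'$ do so when $A'=\alpha'$.

In the factual world $A=A'$, so at most one variable uses $\xi$. The two distributions therefore have the same positive $f(v)$. Under the intervention, however, the event $C=C'$ has probability $1/2$ in the first and $1$ in the second.

It remains to check the restricted model. The $U_m$ are mutually independent except in the second distribution when $w$ gives $(A,A')$ the values $(\alpha,\alpha')$. In that case a history $H_{m-1}$ of positive probability cannot include both components, so $W_m$ precedes $C$ and $C'$. Then $U_1,\dots,U_m$ and the vector $(U_{m+1},\dots,U_M)$ are mutually independent. This gives the required independence conditional on $H_{m-1}$. $\square$

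For example, (a) applies when every child of $X$ has its own component and that component is listed immediately before it.

## 5 Conclusion

For the counterfactual models, identification on an expanded graph reduces to the telescoping identity (7). It is applied once to factor the intervention distribution and once to identify the factors. Table 1 compares this with the earlier arguments.

| Argument | Counterfactual setting | Results it relies on |
|---|---|---|
| R&R, first argument | MCM | Markov factorization; g-formula without positivity |
| R&R, second argument | MCM for graph (4), binary variables | R&R's Theorem 1; mediation formula |
| Robins et al. (2022) | FFRCISTG model | Extended g-formula; R&R's Theorem 1, if one starts from the sequential definition |
| Section 3 | MCM | None beyond the definitions |

*Table 1: Proofs of identification on an expanded graph.*

## Appendix: Unconditional Forms of the Models

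Calculation (8) also proves R&R's Theorem 2(a) and Theorem 1, which are parts (a) and (b) below.

**Proposition 4.**

(a) *The MCM holds if and only if, for all $w$ and $m$, the event $E_m$ is independent of $(U_{m+1},\dots,U_M)$.*

(b) *The FFRCISTG model holds if and only if, for all $w$, the variables $U_1,\dots,U_M$ are mutually independent. In particular, this model does not depend on the ordering.*

**Proof of (a).** ($\Rightarrow$) Calculation (8) is valid on any DAG, at any index $m$, and for any event $B$ determined by $(U_{m+1},\dots,U_M)$.

($\Leftarrow$) For such a $B$, removing $E_1,\dots,E_m$ in turn gives $P(H_m\cap B)=P(E_1)\cdots P(E_m)P(B)=P(H_m)P(B)$. We may therefore take $P_m(B)=P(B)$ throughout, and (2) and (3) follow. $\square$

**Proof of (b).** ($\Rightarrow$) Use $\{U_m=u\}$ in place of $E_m$ in the same calculation. Each $U_m$ is then independent of the vector of its successors, which is mutual independence.

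($\Leftarrow$) Every conditioning event in the definition is determined by counterfactuals earlier than those whose law is being conditioned. We may again take all the conditional distributions to be the unconditional ones. Finally, the collection of variables $W_m(pa_m)$ determined by $w$ is the same for every ordering. $\square$

We fixed an arbitrary ordering in Section 2 because the MCM can depend on it, contrary to Theorem 2(b) of R&R's working paper. Take the graph $S\to T$ together with an isolated node $D$. Let $S$ be uniform on $\{0,1,2\}$ and let $D$ and $\xi$ be fair coins, all three independent. Put $T(1)=T(2)=\xi$, and let $T(0)$ equal $\xi$, $D$ or $1-D$ according as $S$ is $0$, $1$ or $2$.

For each $s$, the pair $(D,T(s))$ is uniform both given $S=s$ and given $S\ne s$. So the condition in (a) holds for the ordering $(S,D,T)$. It fails for $(D,S,T)$, because $S=1$ and $T(0)=1$ force $D=1$. Theorem 1 applies whichever ordering is used to define the model.
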